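# Near-Optimal Learning from Pairwise Comparisons at Every Reward Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference learner is shown a set of actions described by $d$ features, picks two of them, and observes a noisy comparison. The outcome follows a Bradley–Terry model with an unknown linear reward of norm at most $S$. The learner wants to compete with the best action in every set.

A comparison between very unequal actions carries almost no Fisher information. For large and adversarially chosen action sets, known regret bounds therefore contain a term that is exponential in the reward scale. We remove this term, and give a polynomial time algorithm whose regret in win probability after $T$ comparisons is $O(d\sqrt T\log(ST))$. The algorithm rests on an experimental design with $O(d\log(ST))$ pairs, which tests the favourite action of a pilot estimate however inaccurate that estimate is.

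Lower bounds show that the factors $d\sqrt T$ and $\log S$ are each necessary, the second up to a factor of $\log T$. When the action sets are i.i.d. and rewards have range $R$, the same design finds a policy with reward suboptimality $\alpha$ from $\tilde O(d^2/\alpha^2+Rd^2/\alpha)$ comparisons, collected in $\tilde O(d)$ rounds of interaction.

## 1 Introduction

In a contextual dueling bandit, the learner repeatedly receives a set of actions in $\mathbb R^d$ and asks which of two is preferred. Action $a$ beats action $a'$ with probability $F(\theta^*\cdot(a-a'))$, where $F$ is a link such as the logistic function and $\|\theta^*\|\le S$. This is the basic linear model of learning from human feedback, with the action set playing the role of the possible responses to a prompt.

Guarantees for this problem usually depend on $\kappa=1/\min_{|x|\le R}F'(x)$, where $R\le 2S$ is the range of the rewards. For the logistic link, $\kappa$ is about $e^R$. Making one action very bad therefore makes the guarantees exponentially worse. We ask whether the rate $d\sqrt T$ of linear bandits can be attained with no dependence on $\kappa$, even in lower order terms, and with no polynomial dependence on $S$ or on the number of actions.

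The usual way to reduce the role of $\kappa$ is to choose queries according to the Fisher information at an estimate of $\theta^*$. This works once the estimate determines the Fisher information up to a constant factor, but the warm-up needed to reach that point again costs a multiple of $\kappa$. For logistic bandits, where the learner sees a binary rating of one action, the difficulty is intrinsic [10]. Comparisons offer a way around it, because two actions that almost always lose to the leader can still be compared with each other.

Our algorithm alternates between computing a pilot estimate and computing a design from it. The design sorts the actions by estimated reward and selects a path of well separated actions, together with some close neighbours of each. For a close pair we use the numerical value of the win probability. For a step of the path we use only the fact that it goes downhill. Downhill steps telescope, so the uncertainty about any action is a fraction of its distance below the leader. This suffices to rule the action out without estimating its reward.

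We prove that the regret is $O(d\sqrt T\log(ST))$ for arbitrary action sets, for both the Bradley–Terry and the Thurstone model. To our knowledge, this is the first $\sqrt T$ bound for this problem that is polynomial in $d$ and $\log S$ and independent of the number of actions. We also give a version with few rounds of interaction, and lower bounds that account for each parameter in the regret bound.

### 1.1 Related Work

Dueling bandits, with regret measured in win probability, were studied in [25]. For linear rewards, [22, 3, 18] obtain regret $\tilde O(d\sqrt T)$ multiplied by a factor that is exponential in the reward scale. Local curvature arguments, developed for logistic bandits in [11], move $\kappa$ to a lower order term; see [9] for dueling bandits and [19] for simple regret in logistic bandits. The reduction of [23], combined with an exponential weights predictor as in [13], avoids $\kappa$. Its regret is $\tilde O(\sqrt{KdT})$ for $K$ actions, and $K$ may be exponential in $d$.

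For learning from human feedback with i.i.d. prompts, [24] raised the question of avoiding $e^R$. It was answered in [5], with a sample complexity whose leading term is polynomial in $R$. For linear rewards, our leading term depends only logarithmically on the scale, and our sequential bounds need no distribution on prompts.

The closest ideas to our design come from noiseless comparison queries. Kane, Lovett, Moran and Zhang [17] use consecutive differences in a sorted sample to infer labels, with logarithmic dependence on the margin, and [8] applies their method to optimization. Our design also telescopes sorted differences. To handle noise without losing powers of $d$, it selects pairs by leverage, treats close and distant pairs differently, and adds one artificial feature. Trees that attach items to centres of similar weight appear in [7], for choice models without features.

Several other ingredients are known. Computing a design from a preliminary likelihood estimate is analyzed for generalized linear models in [6, 16], where the estimate has to be accurate. The reduction from decision making to online estimation follows [14, 12]. Inverse gap weights are due to [2], and were combined with spanning sets of actions in [27]. We count selected pairs with the elliptical potential argument [1]. Our pilot combines tempered posteriors [26], a volume argument as in [13], and approximate centroids [4].

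## 2 The Model

The unknown parameter $\theta^*$ lies in $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le S\}$. The learner knows $S\ge1$ and the horizon $T\ge2$. At step $t$ it receives a finite nonempty subset $A_t$ of the unit ball, which may depend on $\theta^*$ and on earlier steps. It selects $a_t,a_t'\in A_t$, possibly equal. With $z_t=a_t-a'_t$, it then observes $o_t\in\{-1,1\}$, where
$$\Pr(o_t=o)=F(o\,\theta^*\cdot z_t).$$
The link $F$ is known and satisfies the following condition.

**Condition 1.** The function $F:\mathbb R\to(0,1)$ is nondecreasing, $\log F$ is concave, $F(-x)=1-F(x)$, and $F(x)\le\frac12+x$ for $x\ge0$. There is $c>0$ such that $|F(x)-F(y)|\ge c|x-y|$ for all $x,y\in[-2,2]$.

The slope is constrained only on a fixed interval, so $c$ does not depend on $S$. For the logistic link we can take $c=1/10$.

The gap of an action is $\Delta_t(a)=\max_{a'\in A_t}\theta^*\cdot(a'-a)$. The regret is the total advantage of the best actions over the actions played:
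$$\mathrm{Reg}_T=\sum_{t=1}^T\big[F(\Delta_t(a_t))+F(\Delta_t(a'_t))-1\big].$$
We also consider the utility regret $\mathrm{Reg}^{u}_T=\sum_t[\Delta_t(a_t)+\Delta_t(a'_t)]$. Let $R\ge1$ be an upper bound on all gaps. The learner need not know $R$.

We measure the discrepancy between two reward differences $x$ and $y$ by
$$D(x,y)=(F(x)-F(y))^2/c^2 .$$
Logarithms are natural, and $\tilde O$ hides polylogarithmic factors in $d$, $S$, $T$ and the inverse accuracy. The following quantities are used throughout:
$$\lambda=\frac1{T(S^2+1)},\qquad k=9(d+1)\log\frac{50T}{\lambda},\qquad \Lambda=1+\log\frac1{F(-2S)},$$
$$B=d\log(T\Lambda)+1,\qquad Q=\frac{8kB}{c^2}.$$
For the logistic and probit links, $Q=O(d^2\log^2(ST))$; see Section 5.1.

## 3 Algorithm

Algorithm 1 takes an action set, a pilot $\hat\theta$ and an exploration rate $\epsilon\in[1/T,1]$. It returns a recommended action and a distribution over pairs.

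> **Algorithm 1: Design$(A,\hat\theta,\epsilon)$**
>
> 1. Sort $A$ by decreasing $\hat\theta\cdot a$, breaking ties by a fixed rule. Let $\hat a$ be the first action, and define
> $$g(a)=\hat\theta\cdot(\hat a-a),\qquad w(a)=\frac1{\max\{\epsilon,\min\{g(a),1\}\}}.$$
> 2. Set $b=\hat a$, $V=\lambda I_{d+1}$ and $P=\emptyset$.
> 3. For each $a\in A$ in sorted order:
>    - Let $h=\hat\theta\cdot(b-a)$ and $v=\sqrt{w(a)}\,\big(b-a,\ \min\{h,1\}\big)\in\mathbb R^{d+1}$.
>    - If $v^\top V^{-1}v>1/4$, add $(b,a)$ to $P$ and replace $V$ by $V+vv^\top$.
>    - If the pair was added and $h>1$, set $b=a$.
> 4. Let $\Gamma$ give mass $\epsilon w(a)/k$ to each $(b,a)\in P$, and the remaining mass to $(\hat a,\hat a)$.
>
> **Output:** $\hat a$ and $\Gamma$.

We call $b$ the *anchor*. A selected pair is *short* if $h\le1$ and *long* otherwise. The long pairs form a path that starts at $\hat a$, and each short pair is attached to a vertex of this path.

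The last coordinate of $v$ lets one linear function describe both kinds of pair. Let $y$ be the true reward difference of a pair. The inner product of $(\theta^*,-1)$ with $v/\sqrt{w(a)}$ is $y-h$ for a short pair, which is the error of the pilot. For a long pair it is $y-1$, so the size of the pilot's prediction, which may be badly wrong, drops out.

Call a point *central* for a distribution $\nu$ if every closed halfspace containing the point has $\nu$-mass at least $1/4$. The mean of a log-concave distribution is central (Fact 1 in the appendix). Algorithm 2 uses such a point as its pilot. It runs for $J$ rounds of $n$ comparisons each, where $Jn\le T$.

> **Algorithm 2: PilotAndCompare$(J,n,\epsilon)$**
>
> For $j=1,\dots,J$:
>
> 1. Let $L_j(\theta)=-\sum_t\log F(o_t\,\theta\cdot z_t)$, summed over the steps of earlier rounds. Let $\nu_j$ have density proportional to $e^{-L_j(\theta)/2}$ on $\Theta$.
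> 2. Compute a point $\theta_j$ that is central for $\nu_j$ with conditional probability at least $1-1/T$.
> 3. For each of the next $n$ steps $t$, let $(\hat a_t,\Gamma_t)=\mathrm{Design}(A_t,\theta_j,\epsilon)$. Recommend $\hat a_t$ and draw $(a_t,a'_t)\sim\Gamma_t$.
> 4. Observe the $n$ outcomes.

## 4 Performance Guarantees

Our main result concerns arbitrary action sets. All proofs are in Appendix A.

**Theorem 1.** *Assume Condition 1, and run Algorithm 2 with $J=T$ and $n=1$.*

*(a) If $\epsilon=\min\{1,\sqrt{Q/T}\}$, then*
$$\mathbb E\,\mathrm{Reg}_T\le14\sqrt{QT}+10,\qquad \mathbb E\,\mathrm{Reg}^u_T\le R\,\big(14\sqrt{QT}+10\big).$$

*(b) If $\epsilon=1$, then the recommended actions satisfy*
$$\mathbb E\sum_{t=1}^T\Delta_t(\hat a_t)\le\sqrt{(Q+1)T}+4R(Q+1).$$

*For the logistic and probit links, part (a) gives $\mathbb E\,\mathrm{Reg}_T=O(d\sqrt T\log(ST))$, and the algorithm runs in time polynomial in $d$, $T$, $\log S$ and $\max_t|A_t|$.*

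Time is counted in real arithmetic operations and evaluations of $\log F$. With i.i.d. action sets, far fewer pilots are needed.

**Theorem 2.** *Assume Condition 1, and let the action sets be i.i.d. copies of a random set $A$. Put $J=\lceil80B\rceil$, suppose $T\ge J$, and run Algorithm 2 with $n=\lfloor T/J\rfloor$ and $\epsilon=1$. Draw $j$ uniformly from $\{1,\dots,J\}$, and let $\pi(A)$ be the action that $\theta_j$ recommends in $A$. With probability at least $9/10$, the gap $\Delta(\pi(A))$ of this action satisfies, for every $r\ge1$,*
$$\mathbb E_A\min\{\Delta(\pi(A)),r\}\le\sqrt{\frac{41Q}T}+\frac{164\,rQ}{T}.$$

**Theorem 3.** *Let $F$ be logistic. In each case below there is a random instance $(\theta^*,A_1,\dots,A_T)$, drawn before play, on which every learner obeys the stated bound.*

*(a) If $T\ge d^2$, then $\mathbb E\,\mathrm{Reg}_T\ge\frac3{80}d\sqrt T$. The action set is fixed. Any action chosen from the data has expected gap at least $3d/(16\sqrt T)$, and has gap at least $d/(8\sqrt T)$ with probability at least $1/6$.*

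*(b) If $d\ge3$ and $S\ge(9T)^4$, then*
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\sqrt T}{30}\min\Big\{\lfloor\sqrt T\rfloor,\ \Big\lfloor\frac{\log S}{4\log(9T)}\Big\rfloor\Big\}.$$

*(c) Let $d\ge C\log T$ for a suitable absolute constant $C$, and let $8\log(8T)\le R\le S/3$. Then all gaps are at most $R$ and $\mathbb E\,\mathrm{Reg}^u_T\ge R\sqrt T/32$.*

**Remark 1 (Infinite action sets).** The regret bounds do not involve $|A_t|$. A compact action set can be replaced by a finite $1/(ST)$-net, which changes the regret by $O(1)$.

### 4.1 Discussions

Parts (a) and (b) of Theorem 3 show that neither the power of $d$ nor the power of $\log S$ in Theorem 1 can be lowered. In particular, no sublinear regret bound is free of the norm, even in three dimensions. These are separate lower bounds, and we do not prove that their product is necessary.

For utility regret, Theorem 1(a) replaces an exponential dependence on $R$ by a linear one. Theorem 3(c) shows that this factor cannot be moved into a polynomial lower order term. Indeed, taking $R=S/3$ to be a small power of $T$ and $d=\lceil C\log T\rceil$ rules out every bound of the form
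$$\mathrm{poly}(d,\log(ST))\sqrt T+\mathrm{poly}(d,S,\log T).$$
Bounds with an additive $\kappa$ term can still be smaller than ours when $T$ is exponential in $R$.

When only the final policy matters, $R$ leaves the leading term. Theorem 2 with $r=R$ gives reward suboptimality $\alpha<1$ from $\tilde O(d^2/\alpha^2+Rd^2/\alpha)$ comparisons. With $r=1$, it shows that $\tilde O(d^2/\alpha^2)$ comparisons give a policy that the optimal policy beats with probability at most $1/2+\alpha$. For a fixed pool of actions, the same number finds an action with gap at most $\alpha$. By Theorem 3(a), the term $d^2/\alpha^2$ is optimal up to logarithms.

### 4.2 Proof Outline

The upper bounds follow from three steps. The first two are deterministic, and concern one call of Algorithm 1 with an arbitrary pilot.

#### 4.2.1 Testing the Favourite Action

The design is small, whatever the number of actions.

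**Lemma 1.** *Algorithm 1 selects at most $k$ pairs. In particular, $\Gamma$ is a probability distribution.*

Let $f(a)=\theta^*\cdot(\hat a-a)$ be the true counterpart of $g(a)$. Define the error of the pilot on the design by
$$\delta=\mathbb E_{(b,a)\sim\Gamma}\,D\big(\theta^*\cdot(b-a),\hat\theta\cdot(b-a)\big),$$
and put
$$\mathcal E=\frac1T+\frac{k\delta}\epsilon=\frac1T+\sum_{(b,a)\in P}w(a)\,D\big(\theta^*\cdot(b-a),\hat\theta\cdot(b-a)\big).\tag{1}$$
The next lemma is the main step. If the pilot predicts the selected comparisons well, then it is accurate on the actions it ranks near the top, and all other actions are worse than $\hat a$.

**Lemma 2.** *Suppose $\mathcal E<1/4$, and let $a\in A$.*

*(i) If $g(a)\le1$, then $|f(a)-g(a)|\le\sqrt{\mathcal E/w(a)}$.*

*(ii) If $g(a)>1$, then $f(a)>0$.*

#### 4.2.2 Bounding the Regret of One Step

Lemma 2 lets us charge regret to prediction error. Write $\Delta$ for the gap in $A$, and put $\bar\Delta=\min\{\Delta,1\}$.

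**Lemma 3.** *For every $r\ge1$,*
$$\min\{\Delta(\hat a),r\}\le\sqrt{\epsilon\mathcal E}+4r\mathcal E.\tag2$$
*Moreover,*
$$\mathbb E_{(b,a)\sim\Gamma}\big[\bar\Delta(b)+\bar\Delta(a)\big]\le4\epsilon+10\mathcal E.\tag3$$

#### 4.2.3 Controlling the Pilots

It remains to bound the error of each pilot on the design computed from that pilot. Define the squared Hellinger distance
$$H^2(x,y)=1-\sqrt{F(x)F(y)}-\sqrt{F(-x)F(-y)}.$$
Let $\mathcal F_j$ consist of the history before round $j$ and the pilot $\theta_j$. In the setting of Theorem 1, include the current action set as well. In the settings of both theorems, the $n$ vectors $z_t$ of round $j$ are i.i.d. given $\mathcal F_j$. For $z$ with this conditional law, put
$$\eta_j(\theta)=\mathbb E_z\,H^2(\theta\cdot z,\theta^*\cdot z).$$

**Lemma 4.** *In the setting of Theorem 1 or Theorem 2,*
$$\mathbb E\sum_{j=1}^J\Big[1-\big(1-\eta_j(\theta_j)\big)^n\Big]\le4B .$$

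**Lemma 5.** *For the logistic and probit links, Step 2 of Algorithm 2 can be carried out in time polynomial in $d$, $T$ and $\log S$.*

## 5 Illustrative Examples

We first verify Condition 1 for the usual comparison models, and then show what the long pairs contribute.

### 5.1 Derivations for Random Utility Models

Suppose that $a$ beats $a'$ when $\theta^*\cdot(a-a')$ exceeds a noise variable. Let the noise have a positive, symmetric, log-concave density bounded by one. Its distribution function $F$ is then log-concave. The density is nonincreasing on $[0,\infty)$, so Condition 1 holds with $c=F'(2)$.

The Bradley–Terry model has $F(x)=1/(1+e^{-x})$. Here $F'(2)>1/10$ and $\Lambda\le2S+2$. The Thurstone model has the standard normal distribution function as its link. Here $F'(2)>1/20$ and $\Lambda=O(S^2)$. Both models have $Q=O(d^2\log^2(ST))$, although $\kappa$ is $e^{\Theta(R)}$ in the first and $e^{\Theta(R^2)}$ in the second.

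### 5.2 A Specific Example

Let $u_0,\dots,u_m\in\mathbb R^{d-1}$ be unit vectors with pairwise inner products in $[-1/4,1/4]$. Normalized random sign vectors have this property with positive probability when $d\ge C\log(m+1)$, by Hoeffding's inequality and a union bound. Consider the zero action together with
$$a^{(x)}=\tfrac12\big(u_x,-\tfrac12\big)\quad(1\le x\le m),\qquad\text{and let}\qquad\theta^{(\iota)}=2R\,(u_\iota,1)\quad(0\le\iota\le m).\tag4$$
Under $\theta^{(\iota)}$, the action $a^{(x)}$ has reward $R/2$ if $x=\iota$. Otherwise its reward lies in $[-3R/4,-R/4]$.

Take the logistic link and $4<R\le S/3$. Suppose the pilot is $\theta^{(0)}$, and the truth is $\theta^{(\iota)}$ for a uniformly random $\iota\ge1$. The pilot favours the zero action. This action beats any $a^{(x)}$ with $x\ne\iota$, except with probability at most $e^{-R/4}$. A learner that always includes its favourite in the pair therefore needs $\Omega(\min\{m,e^{R/4}\})$ comparisons to see it lose once. The number $m$ can be exponential in $d$.

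Algorithm 1 also compares the losers with one another. Since $g(a^{(\iota)})>1$ and $f(a^{(\iota)})<0$, Lemma 2 gives $\mathcal E\ge1/4$. For $\epsilon=1$ and $T\ge8$, the pilot's error on a single draw from the design is thus $\delta\ge1/(8k)$, which is of order $1/(d\log(ST))$.

## 6 Conclusion

Linear rewards can be learned from noisy comparisons at the rate of linear bandits, with a logarithmic price for the reward scale when regret is measured in win probability. The pilot estimate does not have to approximate the Fisher information. It only has to be tested on a design that would expose a wrong favourite.

Some questions remain. We do not know the exact joint dependence of the regret on $d$ and $\log S$. We also do not know whether the number of rounds in Theorem 2, or its term $Rd^2/\alpha$, can be reduced. Finally, Algorithm 1 scans the whole action set, and it would be useful to construct the design from an optimization oracle.

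## A Proofs

We use two published results about log-concave distributions. The second is needed only for the running time.

**Fact 1** ([15, 21]). *Under a log-concave density, every closed halfspace containing the mean has mass at least $1/e$. Every one-dimensional marginal is log-concave, and its density is at most the reciprocal of its standard deviation.*

**Fact 2** ([20, 21]). *Let $\varphi$ be convex and $G$-Lipschitz on $\Theta$, and given by an evaluation oracle. One can draw a point whose law is within total variation $\zeta$ of the density proportional to $e^{-\varphi}$ on $\Theta$, in time polynomial in $d$, $\log(2+SG)$ and $1/\zeta$.*

We also record three properties of $D$.

**Lemma 6.** *Under Condition 1, for every real $y$:*

*(i) If $0\le h\le1$, then $\min\{|y-h|,1\}^2\le D(y,h)$.*

*(ii) If $h>1$ and $D(y,h)<1/4$, then $y\ge1/2$.*

*(iii) For every real $h$, $D(y,h)\le2H^2(y,h)/c^2$.*

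*Proof.* For (i), project $y$ onto $[h-1,h+1]\subset[-2,2]$. By monotonicity this does not increase $|F(y)-F(h)|$, and the slope bound then applies. For (ii), $y<1/2$ would give $F(h)-F(y)\ge F(1)-F(1/2)\ge c/2$. Part (iii) is the inequality $\mathrm{TV}^2\le2H^2$ for Bernoulli distributions. ∎

### A.1 The Design

**Proof of Lemma 1.** Each selection multiplies $\det V$ by $1+v^\top V^{-1}v>5/4$. Also $\|v\|^2\le5/\epsilon\le5T$. Put $x=|P|/(d+1)$ and $p=5T/\lambda$. The arithmetic–geometric mean inequality for the eigenvalues of the final matrix $V$ gives
$$(5/4)^{|P|}\le\frac{\det V}{\lambda^{d+1}}\le(1+xp)^{d+1}.$$
Since $1+xp\le10p(1+x/10)$, it follows that
$$x\log(5/4)\le\log(10p)+x/10 .$$
As $\log(5/4)-1/10>1/9$, we get $x\le9\log(10p)$, that is, $|P|\le k$. Finally, $\epsilon w(a)\le1$, so the selected pairs have total mass at most one. ∎

**Proof of Lemma 2.** Put $\vartheta=(\theta^*,-1)$. When an action $a$ is scanned with anchor $b$, write
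$$y=\theta^*\cdot(b-a)=f(a)-f(b).$$
The sorting ensures that $h\ge0$, and
$$\vartheta\cdot v=\sqrt{w(a)}\,\big(y-\min\{h,1\}\big).$$

*Selected pairs.* All weights are at least one and $\mathcal E<1/4$. By (1), every selected pair therefore has $D(y,h)<1/4$. For a short pair, Lemma 6(i) gives
$$(\vartheta\cdot v)^2=w(a)(y-h)^2\le w(a)D(y,h)\le\mathcal E.\tag5$$
For a long pair, $g(a)\ge h>1$, so $w(a)=1$. Lemma 6(ii) gives
$$y\ge\tfrac12,\qquad\text{and hence}\qquad|\vartheta\cdot v|=|y-1|\le y.\tag6$$

*The path.* Consider any moment of the scan, with current anchor $b$ and matrix $V$. The long pairs selected so far form a path from $\hat a$ to $b$. Their values $y$ sum to $f(b)$, and each is at least $1/2$. Therefore
$$f(b)=0\ \text{ if }b=\hat a,\qquad f(b)\ge\tfrac12\ \text{ otherwise},\qquad\sum_{\text{long}}y^2\le f(b)^2.\tag7$$
Since $\lambda\|\vartheta\|^2\le1/T$, combining (5)–(7) yields
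$$\vartheta^\top V\vartheta\le\frac1T+\sum_{\text{short}}w(a)D(y,h)+\sum_{\text{long}}y^2\le\mathcal E+f(b)^2 .$$

*Unselected actions.* If $a$ is scanned and not selected, then $v^\top V^{-1}v\le1/4$. The Cauchy–Schwarz inequality gives
$$\sqrt{w(a)}\,\big|y-\min\{h,1\}\big|\le\tfrac12\sqrt{\mathcal E+f(b)^2}\le\tfrac12\big(\sqrt{\mathcal E}+f(b)\big).\tag8$$

*Part (i).* If $g(a)\le1$, then all earlier actions also have $g\le1$, so no long pair has been selected. Thus $b=\hat a$, $y=f(a)$ and $h=g(a)$. The claim follows from (5) if $a$ is selected, and from (8) otherwise.

*Part (ii).* If $g(a)>1$, then $w(a)=1$. There are three cases.

- If $(b,a)$ is selected and long, then $f(a)=f(b)+y\ge1/2$.
- If $(b,a)$ is selected and short, then $h\le1<g(a)$, so $b\ne\hat a$. By (5) and (7), $f(a)\ge\frac12+h-\sqrt{\mathcal E}>0$.
- If $a$ is not selected, then (8) gives
$$f(a)\ge\tfrac12f(b)+\min\{h,1\}-\tfrac12\sqrt{\mathcal E}.$$
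If $b=\hat a$, then $\min\{h,1\}=1$. Otherwise $f(b)/2\ge1/4$. Since $\sqrt{\mathcal E}/2<1/4$, we get $f(a)>0$ in both cases. ∎

**Proof of Lemma 3.** If $\mathcal E\ge1/4$, then (2) is trivial. Otherwise let $a^*$ be an optimal action, so that $f(a^*)=-\Delta(\hat a)\le0$. By Lemma 2(ii), $g^*=g(a^*)\le1$. By Lemma 2(i),
$$\Delta(\hat a)\le\sqrt{\mathcal E\max\{\epsilon,g^*\}}-g^*\le\sqrt{\epsilon\mathcal E}+\big(\sqrt{g^*\mathcal E}-g^*\big)\le\sqrt{\epsilon\mathcal E}+\mathcal E/4 .$$
This proves (2).

For (3), consider a selected pair $(b,a)$. If $g(a)>1$, the pair has mass $\epsilon/k$ and contributes at most $2\epsilon/k$ to the expectation. If $g(a)\le1$, then $b=\hat a$. Since $\Delta(a)=\Delta(\hat a)+f(a)$, Lemma 6(i) gives
$$\bar\Delta(b)+\bar\Delta(a)\le2\bar\Delta(\hat a)+g(a)+\sqrt{D(f(a),g(a))}.$$
The mass of such a pair times $g(a)$ is at most $\epsilon/k$. The pair $(\hat a,\hat a)$ costs $2\bar\Delta(\hat a)$. Summing, and using Lemma 1 and Jensen's inequality,
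$$\mathbb E_\Gamma\big[\bar\Delta(b)+\bar\Delta(a)\big]\le2\bar\Delta(\hat a)+2\epsilon+\sqrt\delta .$$
By (1), $\delta\le\epsilon\mathcal E$. Applying (2) with $r=1$ bounds the right side by
$$2\epsilon+3\sqrt{\epsilon\mathcal E}+8\mathcal E\le4\epsilon+10\mathcal E.\qquad∎$$

### A.2 The Pilots

**Proof of Lemma 4.** Let $\psi(x)=1-(1-x)^n$. On $[0,1]$ this function is increasing and concave, with $\psi(0)=0$ and $\psi\le1$. The measure $\nu_1$ is uniform on $\Theta$. For $1\le j\le J+1$ define
$$Z_j=\int e^{(L_j(\theta^*)-L_j(\theta))/2}\,d\nu_1(\theta).$$
Then $Z_1=1$, and
$$\frac{Z_{j+1}}{Z_j}=\int\prod_{t\text{ in round }j}\sqrt{\frac{F(o_t\,\theta\cdot z_t)}{F(o_t\,\theta^*\cdot z_t)}}\;d\nu_j(\theta).$$
Given $\mathcal F_j$, the factors are independent and each has mean $1-\eta_j(\theta)$. The inequality $\log x\le x-1$ gives
$$\mathbb E\big[\log(Z_{j+1}/Z_j)\mid\mathcal F_j\big]\le-\int\psi(\eta_j(\theta))\,d\nu_j(\theta).\tag9$$
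All these logarithms are bounded, because $F\ge F(-2S)>0$ on the relevant range.

Next we bound $Z_{J+1}$ from below. The function $L_{J+1}$ is convex and takes values in $[0,T\Lambda]$ on $\Theta$. Put $s=1/(T\Lambda)$. On the set $(1-s)\theta^*+s\Theta\subset\Theta$, convexity gives $L_{J+1}\le L_{J+1}(\theta^*)+1$. This set has $\nu_1$-mass $s^d$, so $Z_{J+1}\ge s^de^{-1/2}$. Summing (9),
$$\mathbb E\sum_{j=1}^J\int\psi(\eta_j(\theta))\,d\nu_j(\theta)\le d\log(T\Lambda)+\tfrac12=B-\tfrac12.\tag{10}$$

Now suppose that $\theta_j$ is central, and write $\eta=\eta_j(\theta_j)$. Define
$$\tilde\eta(\theta)=\mathbb E_z\min\big\{H^2(\theta\cdot z,\theta^*\cdot z),\ H^2(\theta_j\cdot z,\theta^*\cdot z)\big\}.$$
Then $\tilde\eta(\theta)\le\min\{\eta_j(\theta),\eta\}$.

Fix $z\neq0$. The quantity $H^2(x,\theta^*\cdot z)$ does not decrease as $x$ moves away from $\theta^*\cdot z$ in either direction. Hence the minimum above equals its second argument on at least one of the two closed halfspaces bounded by $\{\theta:\theta\cdot z=\theta_j\cdot z\}$. Both halfspaces have $\nu_j$-mass at least $1/4$. The vector $z=0$ contributes nothing to $\eta$. By Fubini's theorem, $\int\tilde\eta\,d\nu_j\ge\eta/4$.

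If $\eta>0$, concavity gives $\psi(\tilde\eta(\theta))\ge\tilde\eta(\theta)\psi(\eta)/\eta$. Therefore
$$\int\psi(\eta_j(\theta))\,d\nu_j(\theta)\ge\tfrac14\psi(\eta),$$
which also holds when $\eta=0$.

By (10), the rounds with a central pilot contribute at most $4B-2$ to the expectation in the lemma. The expected number of other rounds is at most $J/T\le1$, and each contributes at most one. ∎

**Proof of Lemma 5.** The density of $\nu_j$ is log-concave. Let $\mu$ and $\Sigma$ be its mean and covariance. Suppose that $\|\Sigma^{-1/2}(\theta-\mu)\|\le1/10$. Then in every direction, $\theta$ is within one tenth of a standard deviation of the mean. By Fact 1, every closed halfspace containing $\theta$ has mass at least $1/e-1/10>1/4$, so $\theta$ is central.

The average $\bar\theta$ of $N=200dT$ independent samples from $\nu_j$ satisfies $\mathbb E\|\Sigma^{-1/2}(\bar\theta-\mu)\|^2=d/N$. By Markov's inequality, it is central except with probability $1/(2T)$. Using approximate samples with $\zeta=1/(2NT)$ adds at most $1/(2T)$ to this probability. For both links, $L_j$ is $O(ST)$-Lipschitz on $\Theta$, so Fact 2 gives the running time. ∎

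### A.3 Upper Bounds

**Proof of Theorem 1.** Let $\delta_t$ and $\mathcal E_t$ be the quantities in (1) at step $t$. By Lemma 6(iii), $\delta_t\le2\eta_t(\theta_t)/c^2$. Lemma 4 with $n=1$ then gives
$$\mathbb E\sum_{t=1}^T\mathcal E_t\le1+\frac k\epsilon\cdot\frac{8B}{c^2}=1+\frac Q\epsilon.\tag{11}$$

(a) Let $X=\sum_t[\bar\Delta_t(a_t)+\bar\Delta_t(a'_t)]$. Condition 1 gives $\mathrm{Reg}_T\le X$, and $R\ge1$ gives $\mathrm{Reg}^u_T\le RX$. If $Q>T$, then $X\le2T\le2\sqrt{QT}$. Otherwise $\epsilon=\sqrt{Q/T}\in[1/T,1]$. By (3) and (11),
$$\mathbb EX\le4\epsilon T+10+10Q/\epsilon=14\sqrt{QT}+10 .$$

(b) Apply (2) with $\epsilon=1$ and $r=R$. The Cauchy–Schwarz inequality and (11) give
$$\mathbb E\sum_t\Delta_t(\hat a_t)\le\sqrt{T\,\mathbb E\sum_t\mathcal E_t}+4R\,\mathbb E\sum_t\mathcal E_t\le\sqrt{(Q+1)T}+4R(Q+1).$$

Algorithm 1 consists of one sort and one pass of matrix operations in dimension $d+1$. Together with Lemma 5, this gives the running time. ∎

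**Proof of Theorem 2.** Call round $j$ bad if $\eta_j(\theta_j)>1/n$. A bad round contributes more than $1/2$ to the sum in Lemma 4. The expected number of bad rounds is thus at most $8B\le J/10$. Hence the selected round is not bad with probability at least $9/10$.

Fix such a round, and let $\mathcal E(A)$ be the quantity (1) for the set $A$ and the pilot $\theta_j$. We have $n\ge T/(2J)$, $J\le81B$ and $Q\ge2$. With Lemma 6(iii), these give
$$\mathbb E_A\,\mathcal E(A)\le\frac1T+\frac{2k}{c^2n}\le\frac{1+324kB/c^2}T\le\frac{41Q}T.$$
Average (2) over $A$ and apply Jensen's inequality. ∎

### A.4 Lower Bounds

Parts (b) and (c) of Theorem 3 use a search game with noiseless comparisons. A *block* consists of $N$ phases of $s$ steps each. Every phase offers the zero action and $\ell$ other actions. The nonzero actions of all phases are numbered $1,\dots,m$, where $m=N\ell\le s$.

A hidden index $\iota$ equals $0$ with probability $1/2$, and is otherwise uniform on $\{1,\dots,m\}$. The offered sets do not depend on $\iota$. The better of two distinct actions always wins, and comparing an action with itself returns a fair coin.

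**Lemma 7.** *Suppose that the following hold.*

- *If $\iota=0$, the zero action is the unique optimum of every phase.*
- *If $\iota\ge1$, action $\iota$ is the unique optimum of its phase, and all other actions are ordered within their phases as they are when $\iota=0$.*
- *Costs are nonnegative, and each suboptimal action in a played pair costs at least $\gamma$.*

*Then every learner has expected cost at least $\gamma m/2$ in the block.*

*Proof.* Fix the learner's randomness and the fair coins. Let $U$ be the set of nonzero actions played when $\iota=0$. That run costs at least $\gamma|U|$. If $\iota\ge1$ and $\iota\notin U$, the learner sees the same outcomes and makes the same choices. It then never plays action $\iota$, and pays at least $\gamma s$ in that action's phase. Since $s\ge m$, the expected cost is at least
$$\frac\gamma2\Big(|U|+s\Big(1-\frac{|U|}m\Big)\Big)\ge\frac{\gamma m}2.\qquad∎$$

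Suppose that distinct actions in each offered set differ in reward by at least $\rho$. Then the logistic and noiseless games can be coupled so that they agree for all $T$ steps, except with probability at most $Te^{-\rho}$.

**Proof of Theorem 3.**

**Part (a).** This is the standard hypercube argument; compare [3]. Let $A_t=\{\pm1/\sqrt d\}^d$, and let $\theta^*$ be uniform on $\{\pm\frac14\sqrt{d/T}\}^d$. Then $\|\theta^*\|\le1$.

Flipping one coordinate of $\theta^*$ changes any reward difference by at most $1/\sqrt T$. The KL divergence between logistic outcomes with arguments $x$ and $y$ is at most $(x-y)^2/8$. So the two laws of the whole transcript have KL divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Consequently, an action chosen from the data has the wrong sign in each coordinate with probability at least $3/8$. Each wrong sign adds $1/(2\sqrt T)$ to its gap, so the expected gap is at least $3d/(16\sqrt T)$.

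All gaps are at most $d/(2\sqrt T)\le1/2$. The gap is therefore at least $d/(8\sqrt T)$ with probability at least $(\frac3{16}-\frac18)/(\frac12-\frac18)=\frac16$. Also $F(x)-\frac12\ge x/10$ on this range. Summing over the $2T$ actions played gives the regret bound.

**Part (b).** We use three coordinates. Let $\ell\ge1$ be the minimum in the statement, and put
$$s=\lfloor\sqrt T\rfloor,\qquad N=\lfloor s/\ell\rfloor,\qquad m=N\ell,\qquad M=9T.$$
Then $\sqrt T/4\le m\le s$. We play $\ell$ blocks with independent hidden indices $\iota_1,\dots,\iota_\ell$. They occupy $ms\le T$ steps, and any remaining steps offer only the zero action.

*Encoding the indices.* Define
$$p=\sum_{e=1}^\ell\iota_eM^{-e},\qquad q=\sum_{e=1}^\ell\iota_e^2M^{-e},\qquad S'=2M^{2\ell+1},\qquad\theta^*=S'(1,p,q).$$
Both $p$ and $q$ lie in $[0,1]$, so $\|\theta^*\|\le4M^{2\ell+1}\le M^{4\ell}\le S$. Let $p_{<e}$ and $q_{<e}$ be the sums of the first $e-1$ terms. In block $e$, for $1\le x\le m$, set
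$$\xi_x=2x^2-4xM^e(p-p_{<e})+2M^e(q-q_{<e})-1 .$$
The number $M^e(p-p_{<e})$ exceeds $\iota_e$ by an amount in $[0,m/(M-1)]$. Similarly, $M^e(q-q_{<e})$ exceeds $\iota_e^2$ by an amount in $[0,m^2/(M-1)]$. Since $M-1\ge8m^2$,
$$\big|\xi_x-\big(2(x-\iota_e)^2-1\big)\big|\le\tfrac12 .$$
Thus $\xi_x\le-1/2$ if $x=\iota_e$, and $1/2\le\xi_x\le2T$ otherwise.

*The actions.* We can write $\xi_x=\phi_x\cdot(1,p,q)$, where
$$\phi_x=\big(2x^2-1+4xM^ep_{<e}-2M^eq_{<e},\ \ -4xM^e,\ \ 2M^e\big).$$
This vector depends on the hidden indices only through $\iota_1,\dots,\iota_{e-1}$. Its norm is at most $14x^2M^e\le2M^{\ell+1}$.

For $1\le j\le N$ and $1\le i\le\ell$, the $i$th nonzero action of phase $j$ has number $x=(j-1)\ell+i$ and feature vector $-M^i\phi_x/S'$. It lies in the unit ball and has reward $-M^i\xi_x$.

If $x=\iota_e$, this reward is at least $M/2$. Otherwise it lies in $[-2TM^i,-M^i/2]$. These intervals are separated from zero, and from one another, by at least $M/2$. Hence the hidden action comes first when it is present, the zero action comes next, and the others follow in increasing order of $i$.

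*The regret.* In the noiseless game, everything observed before block $e$, and the sets offered during it, are independent of $\iota_e$. The outcomes in block $e$ do not depend on later indices. Lemma 7 therefore applies to each block, conditionally on the earlier indices, with $\gamma=0.4\le F(M/2)-\frac12$. The expected regret is at least
$$0.2\,\ell m\ge\ell\sqrt T/20 .$$
The regret never exceeds $T$, so passing to logistic outcomes changes its expectation by at most $T^2e^{-4.5T}\le e^{-4.5}$. What remains is at least $\ell\sqrt T/30$.

**Part (c).** Play one block with $\ell=1$ and $m=N=s=\lfloor\sqrt T\rfloor$, and offer only the zero action afterwards. Use the construction (4). Phase $x$ offers $\{0,a^{(x)}\}$, and $\theta^*=\theta^{(\iota)}$, which has norm at most $3R\le S$.

Every nonzero gap lies in $[R/4,3R/4]$. By Lemma 7 with $\gamma=R/4$, the expected utility regret in the noiseless game is at least $Rm/8\ge R\sqrt T/16$. The utility regret never exceeds $2RT$. Passing to logistic outcomes therefore changes its expectation by at most $2RT^2e^{-R/4}\le R/32$, which leaves at least $R\sqrt T/32$. ∎
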